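# Pairwise NQD errors are sums of four pairwise independent errors, with consequences for fixed design regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the fixed design model $Y_{nk}=g(x_{nk})+\varepsilon_{nk}$, we ask whether pairwise negatively quadrant dependent (NQD) errors can harm a linear smoother more than pairwise independent errors can. We show that every pairwise NQD sequence is the sum of four pairwise independent sequences whose tails are bounded by its own up to a universal constant, and that three do not suffice. No moment condition is needed. Hence, for arbitrary weights, mean, weak, complete and strong consistency pass automatically from pairwise independent to pairwise NQD errors, pointwise or uniformly and with the same rates. For given marginal distributions, the worst-case risks under the two assumptions agree up to a universal factor in every norm.

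## 1 Introduction

How well a curve can be recovered from noisy readings depends on how the errors at different sites are related. Consider the model
$$Y_{nk}=g(x_{nk})+\varepsilon_{nk},\qquad 1\le k\le n, \tag{1.1}$$
with known design points $x_{nk}$ and an unknown function $g$, and the linear smoother
$$g_n(x)=\sum_{k=1}^n\omega_{nk}(x)Y_{nk} \tag{1.2}$$
with nonrandom real weights. Its consistency was studied by Georgiev [1] for independent errors and by Liang and Jing [2] for negatively associated errors. Shi, Chen and Zhou [3] obtained mean, uniform mean and weak consistency under the following weaker assumption.

**Definition 1.1.** [4] A pair $(X,Y)$ is NQD if $P(X\le x,Y\le y)\le P(X\le x)P(Y\le y)$ for all real $x,y$. A sequence is pairwise NQD if any two distinct terms form an NQD pair.

Our question comes from one step in [3]. The proof of Theorem 3.1 there treats the weighted errors $\omega_{nk}(x)\varepsilon_k$ as NQD, although the weights may have both signs. This is easily repaired by splitting the weights into positive and negative parts. But $(X,Y)$ and $(X,-Y)$ are both NQD only when $X$ and $Y$ are independent, so for general weights the argument as written concerns pairwise independent errors. Can such an argument ever prove too little? That is, can a linear smoother be consistent under all pairwise independent errors and fail under some pairwise NQD errors with similar tails?

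So far, results have been carried from one class to the other by repeating their proofs. Matuła [6] extended the strong law of Etemadi [5] in this way, and Wu and Volodin [7] review and continue the subsequent work. Thành [9] treats both classes together by running the method of Rio [8] under a variance inequality for monotone functions. That approach covers the theorems whose proofs use only this inequality. The comparison theorem of Shao [10] does not depend on a particular proof: it bounds convex functions of negatively associated sums by those of independent sums. It requires much more than a pairwise assumption, and we know of no such principle for pairwise NQD sequences.

We answer the question by proving the identity
$$\varepsilon_k=Z_k^1+Z_k^2+Z_k^3+Z_k^4,$$
in which each sequence $\{Z_k^r\}_{k\ge1}$ is pairwise independent and has tails controlled by those of $\{\varepsilon_k\}$. The number four is optimal. Since (1.2) is linear, consistency theorems transfer however they were proved. The variance inequality alone implies no decomposition of this kind (Remark 3.1). In form, the result resembles the theorem of Hua, Song and Tudose [11] that a vector dominated in convex order by a standard Gaussian vector is a sum of three standard Gaussian vectors. We do not use that theorem.

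Section 2 contains the lemmas and assumptions. The results are stated in Section 3 and proved in Section 4.

## 2 Some lemmas and basic assumptions

### 2.1 Some lemmas

The first part of the following lemma is due to Lehmann [4]. The second is a device used by Newman [12].

**Lemma 2.1.** *Let $(X,Y)$ be NQD.*

*(1) If $f,h$ are nondecreasing, then $(f(X),h(Y))$ is NQD. If they are also bounded, then $\operatorname{Cov}(f(X),h(Y))\le0$.*

*(2) If $\bar f\pm f$ and $\bar h\pm h$ are bounded and nondecreasing, then*
$$|\operatorname{Cov}(f(X),h(Y))|\le-\operatorname{Cov}(\bar f(X),\bar h(Y)).$$

To obtain (2), add the inequalities from (1) for the pairs $(\bar f+f,\bar h\pm h)$ and $(\bar f-f,\bar h\mp h)$.

The next lemma rests on a theorem of Wang and Wang [13]. Distributions with decreasing densities on bounded intervals $[a_r,b_r]$ and means $\mu_r$ can be coupled so that their sum is constant, provided that
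$$\sum_r a_r+\max_r(b_r-a_r)\le\sum_r\mu_r\le\sum_r b_r-\max_r(b_r-a_r). \tag{2.1}$$

**Lemma 2.2.** *There are distributions $\rho_m$, $m\in[-1,1]$, on $[-11,11]$ such that $\rho_m=\frac{1+m}2\rho_1+\frac{1-m}2\rho_{-1}$ and the following holds. For all $m_1,\dots,m_4\in[-1,1]$ there are variables $W^r\sim\rho_{m_r}$ with $\sum_rW^r=\sum_rm_r$ a.s. Their joint law can be chosen measurably in $(m_1,\dots,m_4)$.*

*Proof of Lemma 2.2.* The density $\frac12(1-\frac{2-m}3z)$ on $[-1,1]$ is decreasing in $z$ and affine in $m$, and has mean $(m-2)/9$. Any four of these means have a sum in $[-2,2]$, so (2.1) holds. Let $\rho_m$ be the image of this law under $z\mapsto9z+2$. It has mean $m$, so the constant sum equals $\sum_rm_r$. The pairs consisting of $(m_1,\dots,m_4)$ and a suitable joint law form a compact set in the weak topology, so a Borel selection exists. $\square$

We now construct sequences with prescribed two-dimensional distributions. Let $(S,\nu)$ be a standard Borel probability space, and let $\mu$ be the product of counting measure and $\nu$ on $\mathbb N\times S$. A *kernel* is a measurable function $\gamma(x,y)=\gamma_{ij}(a,b)$ of $x=(i,a)$ and $y=(j,b)$, taken up to null sets. Let $\|\gamma\|_*$ be the larger of $\|\gamma\|_\infty$ and the norm of the integral operator on $L^2(\mu)$ with kernel $|\gamma|$.

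Call $\gamma$ *admissible* if it is symmetric, $\gamma_{ii}=0$, and each $\gamma_{ij}$ has $\nu$-integral zero in each variable. A random sequence $\{A_k\}$ in $S$ *realizes* $\gamma$ if each $A_k$ has law $\nu$ and $(A_i,A_j)$ has density $1+\gamma_{ij}$ with respect to $\nu\otimes\nu$ for $i\ne j$.

For point processes, Kuna, Lebowitz and Speer [14], extending work of Ambartzumian and Sukiasian, prove realizability under a bound on the row integrals of the kernel. NQD errors only give us a bound on its operator norm, so we use a different argument.

**Lemma 2.3.** *Every admissible kernel with $\|\gamma\|_*\le c_0:=1/2560$ is realized by some sequence.*

*Proof of Lemma 2.3.* We first show that if $\gamma$ is admissible and $\|\gamma\|_*\le\delta$, where $0<\delta\le1/32$, then some realizable kernel $\beta$ satisfies
$$\|\beta-\gamma\|_*\le640\delta^2. \tag{2.2}$$

Let $G$ be the operator with kernel $|\gamma|$. As in the converse of Schur's test, put $v_0(k,a)=2^{-k}$ and $v=\sum_{n\ge0}(2\delta)^{-n}G^nv_0$. Then $0<v<\infty$ and $Gv\le2\delta v$ almost everywhere. Define
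$$\kappa(x,y)=4\gamma(x,y)\big[I(v(x)>v(y))+\tfrac12I(v(x)=v(y))\big].$$
Then $\kappa+\kappa^{\mathsf T}=4\gamma$ and $\int|\kappa(x,y)|\mu(dx)\le4Gv(y)/v(y)$. After a change on a null set, we have everywhere
$$|\kappa(x,y)|\le4\delta,\qquad \int|\kappa(x,y)|\,\mu(dx)\le8\delta. \tag{2.3}$$

Let $B_1,B_2,\dots$ be independent with law $\nu$, and put $\Sigma_y=\sum_i\kappa((i,B_i),y)$. By (2.3) this series converges absolutely a.s.; set it to zero where it does not. Let $\tau(s)=\max\{-\frac14,\min\{s,\frac14\}\}$ and $\xi_y=\tau(\Sigma_y)-E\tau(\Sigma_y)$, so that $|\xi_y|\le1/2$. Given $\{B_i\}$, draw $B_1',B_2',\dots$ independently, $B_j'$ having $\nu$-density
$$b\mapsto1+\xi_{(j,b)}-\int\xi_{(j,b')}\,\nu(db').$$
Each $B_j'$ has law $\nu$. Write $\Pi e$ for the kernel obtained by centering every $e_{ij}$ in both variables. Averaging is a positive contraction, so $\|\Pi e\|_*\le4\|e\|_*$.

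Fix $x=(i,a)$ and $y=(j,b)$ with $i\ne j$, and let $\Sigma'$ be $\Sigma_y$ without its $i$th term. Define $e_1$ by
$$E\tau(\Sigma'+\kappa(x,y))-E\tau(\Sigma')=\kappa(x,y)+e_1(x,y).$$
The function $\tau$ is nondecreasing and 1-Lipschitz, and $|\kappa|\le1/8$. Hence Markov's inequality and (2.3) give
$$|e_1(x,y)|\le|\kappa(x,y)|\,P(|\Sigma'|>1/8)\le256\delta\,|\gamma(x,y)|.$$
As a function of $a$, $E(\xi_y\mid B_i=a)$ is centered and differs from $\kappa+e_1$ by a constant. So $(B_i,B_j')$ has density $1+\Pi(\kappa+e_1)$.

The pair $(B_i',B_j')$ has density $1+\Pi e_2$, where $e_2(x,y)=E\xi_x\xi_y$. We set $e_1=e_2=0$ when $i=j$. Put
$$\hat\kappa((n,a),y)=|\kappa((n,a),y)|+\int|\kappa((n,a'),y)|\,\nu(da').$$
The $n$th martingale difference of $\xi_y$ with respect to $B_1,B_2,\dots$ is at most $\hat\kappa((n,B_n),y)$ in absolute value. By orthogonality of martingale differences,
$$|e_2(x,y)|\le\int\hat\kappa(w,x)\hat\kappa(w,y)\,\mu(dw).$$
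By (2.3) the right side is at most $8\delta\cdot16\delta$, and its operator norm is at most $(8\delta)^2$. Thus $\|e_1\|_*\le256\delta^2$ and $\|e_2\|_*\le128\delta^2$.

For each $k$, choose $B_k$ or $B_k'$ by an independent fair coin. The resulting sequence realizes
$$\beta=\tfrac14\Pi(\kappa+\kappa^{\mathsf T}+e_1+e_1^{\mathsf T}+e_2)=\gamma+\tfrac14\Pi(e_1+e_1^{\mathsf T}+e_2).$$
This proves (2.2).

Now let $\|\gamma\|_*\le c_0$ and $\gamma^{(0)}=\gamma$. Given an admissible $\gamma^{(n-1)}$ of norm at most $c_0$, (2.2) provides a realizable $\beta^{(n)}$ such that the admissible kernel $\gamma^{(n)}=2\gamma^{(n-1)}-\beta^{(n)}$ has norm at most $640(2c_0)^2=c_0$. Therefore $\gamma=\sum_{n\ge1}2^{-n}\beta^{(n)}$. The mixture of the realizing laws with weights $2^{-n}$ realizes $\gamma$. $\square$

The last lemma realizes four kernels at once, by sequences that cancel each other.

**Lemma 2.4.** *Let $a\mapsto-a$ be a measurable involution of $S$ that preserves $\nu$. Let $\gamma^1,\dots,\gamma^4$ be admissible with $\|\gamma^r\|_*\le c_0/36$. Then there are sequences $\{A_k^r\}_{k\geq1}$ realizing $\gamma^r$, $1\le r\le4$, such that a.s. each $(A_k^1,\dots,A_k^4)$ is a rearrangement of a quadruple of the form $(a,-a,b,-b)$.*

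*Proof of Lemma 2.4.* Let $\tilde\nu$ be the law on $S^4$ of a uniformly random rearrangement $(a^1,\dots,a^4)$ of $(B,-B,B',-B')$, where $B,B'$ are independent with law $\nu$. Each coordinate has law $\nu$. If $\int f\,d\nu=0$, then $E(f(a^{r'})\mid a^r)=f(-a^r)/3$ for $r'\neq r$.

Put $Rf(a)=\frac98(f(a)+\frac13f(-a))$, so that $Rf(a)-\frac13Rf(-a)=f(a)$. Define $D_{rr'}f=Rf(a^r)-Rf(a^{r'})$, a function on $S^4$. For centered $f$,
$$E(D_{rr'}f\mid a^p)=(\delta_{pr}-\delta_{pr'})f(a^p),\qquad1\le p\le4. \tag{2.4}$$
For each $r$ fix $r',r''$ so that $r,r',r''$ are distinct, and set
$$\tilde\gamma_{ij}=\frac12\sum_{r=1}^4\big(D_{rr'}\otimes D_{rr''}+D_{rr''}\otimes D_{rr'}\big)\gamma^r_{ij}.$$

This kernel is admissible over $(S^4,\tilde\nu)$. Each $D_{rr'}$ is a linear combination of compositions with measure preserving maps, and the absolute values of its coefficients sum to 3. So $\|\tilde\gamma\|_*\le9\sum_r\|\gamma^r\|_*\le c_0$.

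Let $\{(A_k^1,\dots,A_k^4)\}$ realize $\tilde\gamma$, by Lemma 2.3. By (2.4), the density of $(A_i^p,A_j^p)$ is
$$1+\sum_r(\delta_{pr}-\delta_{pr'})(\delta_{pr}-\delta_{pr''})\gamma^r_{ij}=1+\gamma^p_{ij}.\qquad\square$$

### 2.2 Basic assumptions

As in [3], each row $(\varepsilon_{n1},\dots,\varepsilon_{nn})$ in (1.1) has the law of the first $n$ terms of one sequence $\{\varepsilon_k\}$. For almost sure statements we take $\varepsilon_{nk}=\varepsilon_k$. The design and the weights are arbitrary.

An *error class* is the set of all mean zero sequences satisfying one of the following conditions.

- $(E_1)$ $\sup_kE|\varepsilon_k|^p<\infty$, for a given $p\ge1$.
- $(E_2)$ $\sup_kP(|\varepsilon_k|>bt)\le bP(|X|>t)$ for all $t\ge0$. Here $X$ is given with $0<E|X|<\infty$, and the constant $b$ may depend on the sequence.
- $(E_3)$ The $\varepsilon_k$ are identically distributed and satisfy a given one of $(E_1)$, $(E_2)$.

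The first two correspond to the moment and domination assumptions of [3].

The loss is measured by any seminorm $\|\cdot\|_n$ on the span of $g,\omega_{n1},\dots,\omega_{nn}$. Examples are $|f(x)|$, $\sup_x|f(x)|$ and $L^q$ norms. Multiplying them by constants depending on $n$ expresses rates of convergence. The letter $M$ stands for universal constants, not necessarily equal.

## 3 Main results

We begin with the structure of the errors. Decompositions are understood on an extension of the probability space.

**Theorem 3.1.** *(Decomposition) There is a universal constant $C\geq1$ such that every pairwise NQD sequence $\{\varepsilon_k\}$ can be written as*
$$\varepsilon_k=Z_k^1+Z_k^2+Z_k^3+Z_k^4\quad a.s.,\qquad k\ge1,$$
*with the following properties.*

*(1) For each $r$, the sequence $\{Z_k^r\}_{k\ge1}$ is pairwise independent.*

*(2) The law of $Z_k^r$ depends only on $r$ and on the law of $\varepsilon_k$.*

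*(3) For all $k$, $r$ and $t\ge0$,*
$$P(|Z_k^r|>Ct)\le C\,P(|\varepsilon_k|>t). \tag{3.1}$$

The four sequences depend on one another. Bounded errors have bounded summands, and for identically distributed errors each of the four sequences is identically distributed. We have not tried to make $C$ small. The number of summands cannot be lowered, whatever the constant.

**Theorem 3.2.** *(Optimality) For every $C\ge1$ there is a bounded, mean zero, identically distributed, pairwise NQD sequence that is not the sum of three pairwise independent sequences satisfying (3.1). This holds even if (3.1) is required only at $t=1$.*

The answer to our question follows from Theorem 3.1.

**Corollary 3.1.** *(Transfer of consistency) Fix the design, the weights, the function $g$, the seminorms and an error class. Fix also a mode of convergence: in probability, in $q$th mean for some $q>0$, complete, or almost sure. Then $\|g_n-g\|_n\to0$ for all pairwise NQD errors in the class if and only if this holds for all pairwise independent errors in the class.*

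**Example 3.1.** Take $x_{nk}=k/n$ and $\omega_{nk}(x)=(nh_n)^{-1}K((x-k/n)/h_n)$, with $K$ of bounded variation. By summation by parts, $\sup_x|g_n(x)-Eg_n(x)|$ is at most a constant times $(nh_n)^{-1}\max_{j\le n}|\sum_{k\le j}\varepsilon_k|$.

Let the errors be identically distributed with mean zero and $E|\varepsilon_1|^p<\infty$, where $1\le p<2$. Under pairwise independence, Rio [8] proved that $\sum_{k\le n}\varepsilon_k=o(n^{1/p})$ a.s. So Corollary 3.1, applied with $g=0$, gives
$$\sup_x|g_n(x)-Eg_n(x)|=o\big(n^{1/p-1}h_n^{-1}\big)\quad a.s.$$
for pairwise NQD errors. This particular rate can also be reached by adapting Rio's proof, as in [9]. Here only his statement is used.

For risks, the comparison can be made without changing the marginal distributions. The next result is a pairwise counterpart of Shao's theorem [10].

**Theorem 3.3.** *(Comparison) Let $\{\varepsilon_k\}$ be a mean zero pairwise NQD sequence. There is a pairwise independent sequence $\{\varepsilon_k^*\}$, with $\varepsilon_k^*$ distributed as $\varepsilon_k$ for every $k$, such that*
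$$E\Phi(\varepsilon_1,\dots,\varepsilon_n)\le E\Phi(16C^2\varepsilon_1^*,\dots,16C^2\varepsilon_n^*)$$
*for every $n$ and every even convex function $\Phi$ on $\mathbb R^n$. Here $C$ is the constant of Theorem 3.1.*

**Corollary 3.2.** *(Comparison of risks) In the setting of Theorem 3.3, let $g_n^*$ be the smoother (1.2) computed with the errors $\varepsilon_k^*$. For every $n$, design, weights, function $g$, seminorm and $p\ge1$,*
$$\big(E\|g_n-g\|_n^p\big)^{1/p}\le(1+32C^2)\big(E\|g_n^*-g\|_n^p\big)^{1/p}.$$

Pairwise independent sequences are pairwise NQD. So for given marginals, the worst-case risks under the two assumptions agree up to a universal factor.

**Remark 3.1.** Theorem 3.1 does not follow from a variance inequality, even if more summands are allowed. Let $q>3$ be prime, let $\mathcal C=\{(t,t^2,t^3):t\in\mathbb F_q\}$, and let $\theta$ be uniform on $\mathbb F_q^3$. Put $\xi_k=I(k\in\theta+\mathcal C)$ for $k\in\mathbb F_q^3$, so that $E\xi_k=q^{-2}$. By Weil's bound [15], every nontrivial character sum over $\mathcal C$ has modulus at most $2\sqrt q$. The covariance matrix therefore has norm at most $4q^{-2}$, and for all functions $f_k$,
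$$\operatorname{Var}\sum_kf_k(\xi_k)\le5\sum_k\operatorname{Var}f_k(\xi_k).$$

Suppose that $\{\xi_k\}$ is a sum of $N$ pairwise independent sequences satisfying (3.1). Count the triples $(r,k,k')$ such that $k\ne k'$ lie on a common translate of $\mathcal C$ and $Z_k^rZ_{k'}^r\ne0$. Some sequence is nonzero at $q/N$ or more points of $\theta+\mathcal C$, so the count is at least $(q/N)(q/N-1)$. Its expectation is at most $Nq^5(Cq^{-2})^2=NC^2q$. For fixed $N$ and $C$, this is impossible when $q$ is large.

## 4 Proofs for main results

*Proof of Theorem 3.1.* An error in its upper tail will be split between $Z^1$ and $Z^2$, and an error in its lower tail between $Z^3$ and $Z^4$. In the remaining case, which has probability close to one, the summands also carry four terms that cancel. Lemma 2.4 lets us choose these terms so that each sequence becomes pairwise independent. A universal $\eta\in(0,1/8]$ will be fixed in Step 4.

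*Step 1. Levels.* Let $F_k$ be the distribution function of $\varepsilon_k$ and $Q_k$ its quantile function. Take independent uniform variables $\theta_k$ on $(0,1)$, independent of the errors, and put
$$U_k=(1-\theta_k)F_k(\varepsilon_k-)+\theta_kF_k(\varepsilon_k).$$
Then $U_k$ is uniform on $(0,1)$ and $\varepsilon_k=Q_k(U_k)$ a.s. Conditioning on $\theta_i,\theta_j$ and using Lemma 2.1(1) shows that $\{U_k\}$ is pairwise NQD.

Partition $(0,1)$ into $J_0=[\eta,1-\eta]$ and the intervals
$$J_l^-=[\eta2^{-l},\eta2^{1-l}),\qquad J_l^+=1-J_l^-,\qquad l\ge1.$$
For $l\ge0$ put $b_{kl}=\max\{-Q_k(\eta2^{-l}),\,Q_k(1-\eta2^{-l})\}$. These numbers are nonnegative and nondecreasing in $l$. Since $Q_k$ is monotone, for $t\ge0$,
$$b_{kl}>t\quad\text{implies}\quad P(|\varepsilon_k|>t)\ge\eta2^{-l}. \tag{4.1}$$
On the intervals with index $l$ put $q_k=Q_k/b_{kl}$, with $0/0=0$. Then $|q_k|\le1$, and $q_k$ is nondecreasing on each interval of the partition.

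*Step 2. The summands.* Let $\mathcal T$ consist of a point $o$ and the pairs $(l,z)$ with $l\ge1$ an integer and $z\in[-2,2]$. Give $o$ mass $1/2$, and spread mass $2^{-l-1}$ uniformly over $\{l\}\times[-2,2]$. Let $\nu$ be the product of this law and the law of a fair sign on $S=\mathcal T\times\{\pm1\}$. The involution of $S$ changes the sign coordinate and replaces $z$ by $-z$. Put $\psi_k(o)=0$ and $\psi_k(l,z)=b_{kl}z$.

Let $A_k^r=(T_k^r,s_k^r)$ be given by Lemma 2.4, for kernels $\gamma^r$ to be chosen in Step 4. Let $V_k$ be independent and uniform on $[-1,1]$. Take the three families $\{U_k\}$, $\{A_k^r\}$ and $\{V_k\}$ independent. Writing $q=q_k(U_k)$, define $L_k^r\in\mathcal T$ and $m_k^r\in[-1,1]$ as follows.

- If $U_k\in J_0$, put $L_k^r=T_k^r$ and $m_k^r=(s_k^r+\eta q)/2$ for all $r$.
- If $U_k\in J_l^+$, put $L_k^1=(l,q/2+V_k)$, $L_k^2=(l,q/2-V_k)$, $L_k^3=L_k^4=o$, and $m_k^r=0$ for all $r$.
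- If $U_k\in J_l^-$, do the same with the pairs $(1,2)$ and $(3,4)$ exchanged.

Given all these variables, draw $(W_k^1,\dots,W_k^4)$ from Lemma 2.2 with parameters $m_k^1,\dots,m_k^4$, independently over $k$. Set
$$Z_k^r=\psi_k(L_k^r)+\frac{b_{k0}}{2\eta}W_k^r. \tag{4.2}$$

If $U_k\in J_0$, then $\sum_r\psi_k(T_k^r)=0$ and $\sum_rs_k^r=0$. Hence $\sum_rW_k^r=2\eta q$, and $\sum_rZ_k^r=b_{k0}q=\varepsilon_k$. If $U_k\in J_l^\pm$, then $\sum_rW_k^r=0$, and $\sum_rZ_k^r=b_{kl}q=\varepsilon_k$.

Now fix $r$. Because $\rho_m$ is affine in $m$, the joint law of $\{Z_k^r\}_k$ is unchanged if we generate the $W_k^r$ differently: first draw conditionally independent signs $\sigma_k$ with means $m_k^r$, then draw $W_k^r\sim\rho_{\sigma_k}$ independently. To prove (1), it therefore suffices to make the $S$-valued variables $O_k=(L_k^r,\sigma_k)$ pairwise independent.

*Step 3. The dependence to be removed.* Let $\phi_k(u,\cdot)$ be the $\nu$-density of $O_k$ given $U_k=u$. It does not depend on $\gamma^r$, since $A_k^r$ has law $\nu$. Define $\Gamma_{ii}=0$ and
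$$\Gamma_{ij}(a,a')=\operatorname{Cov}\big(\phi_i(U_i,a),\phi_j(U_j,a')\big),\qquad i\ne j.$$
This kernel is admissible because $\int\phi_k(u,a)\nu(da)=1$. We claim that
$$\|\Gamma\|_*\le M\eta. \tag{4.3}$$
It suffices to treat $r\in\{1,2\}$. The other case follows on replacing $U_k$, $q_k(u)$ and $a$ by $1-U_k$, $-q_k(1-u)$ and $-a$.

Let $q_{kl}$ equal $q_k$ on $J_l^+$, $-\infty$ to its left and $+\infty$ to its right. For $a=(t,s)$, Step 2 gives
$$\begin{aligned}\phi_k(u,a)={}&1+\tfrac{s\eta}2q_k(u)I(u\in J_0)-I(u>1-\eta)+(2I(t=o)-1)I(u<\eta)\\&+2^{l+2}\big[I(q_{kl}(u)\ge2z-2)-I(q_{kl}(u)>2z+2)\big].\end{aligned}$$
Here and in the next two displays, the term involving $l$ is present only when $t=(l,z)$.

Let $\bar q_k$ equal $q_k$ on $J_0$, $-2$ to its left and $2$ to its right. Put
$$\begin{aligned}\bar\phi_k(u,a)={}&\tfrac\eta2\bar q_k(u)+I(u>1-\eta)-I(u<\eta)\\&+2^{l+2}\big[I(q_{kl}(u)\ge2z-2)+I(q_{kl}(u)>2z+2)\big].\end{aligned}$$
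Then $\bar\phi_k\ge-2$, and
$$|\bar\phi_k(u,a)|\le\eta+I(u\notin J_0)+2^{l+3}I(u>1-\eta2^{1-l}). \tag{4.4}$$
In particular, $E|\bar\phi_k(U_k,a)|\le19\eta$. Both functions $\bar\phi_k\pm\phi_k$ are bounded and nondecreasing in $u$, so Lemma 2.1(2) gives, for $i\neq j$,
$$|\Gamma_{ij}(a,a')|\le-\operatorname{Cov}\big(\bar\phi_i(U_i,a),\bar\phi_j(U_j,a')\big). \tag{4.5}$$
For real $y,y'\ge-2$ we have $-yy'\le2|y|+2|y'|$. Therefore $\|\Gamma\|_\infty\le(19\eta)^2+76\eta$.

For the operator norm, take nonnegative $v_1,\dots,v_n\in L^2(\nu)$ and put $f_k(u)=\int v_k(a)\bar\phi_k(u,a)\nu(da)$. Let $w_{kl}$ be the $L^2(\nu)$ norm of the restriction of $v_k$ to $\{l\}\times[-2,2]\times\{\pm1\}$. By (4.4) and the Cauchy–Schwarz inequality,
$$\int v_k|\bar\phi_k(u,\cdot)|\,d\nu\le(\eta+I(u\notin J_0))\|v_k\|_2+8\sum_{l\ge1}w_{kl}h_l(u),$$
where $h_l(u)=2^{l/2}I(u>1-\eta2^{1-l})$. We have $\int_0^1h_lh_{l'}\,du=2\eta\,2^{-|l-l'|/2}$ and $\sum_lw_{kl}^2\le\|v_k\|_2^2$. So the square of the right side has integral at most $M\eta\|v_k\|_2^2$ over $(0,1)$.

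This bound justifies Fubini's theorem. By (4.5) and $\operatorname{Var}\sum_kf_k(U_k)\ge0$,
$$\begin{aligned}\sum_{i,j\leq n}\iint v_i(a)|\Gamma_{ij}(a,a')|v_j(a')\,\nu(da)\nu(da')&\le-\sum_{i\ne j}\operatorname{Cov}(f_i(U_i),f_j(U_j))\\&\le\sum_k\operatorname{Var}f_k(U_k)\le M\eta\sum_k\|v_k\|_2^2.\end{aligned}$$
The kernel $|\Gamma|$ is symmetric and nonnegative and $n$ is arbitrary, so (4.3) follows.

*Step 4. Removing the dependence.* Write $\gamma=\gamma^r$ and fix $i\ne j$. Given $U_i$ and $U_j$, the variables $O_i,O_j$ arise from $A_i^r,A_j^r$ by independent Markov transitions. If $U_k\notin J_0$, the transition at $k$ ignores its input. If $U_k=u\in J_0$, it acts on $\nu$-densities by
$$f_0(t)+sf_1(t)\ \longmapsto\ f_0(t)+\tfrac s2\big(f_1(t)+\eta q_k(u)f_0(t)\big). \tag{4.6}$$

The input has density $1+\gamma_{ij}$. The term $1$ contributes $E\phi_i(U_i,a)\phi_j(U_j,a')$ to the density of $(O_i,O_j)$. This is the product of the marginal densities plus $\Gamma_{ij}$. The term $\gamma_{ij}$ is centered in each variable, so it contributes only when $U_i,U_j\in J_0$. We need its contribution to equal $-\Gamma_{ij}$.

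For $a=(t,s)$ and $a'=(t',s')$, expand
$$\gamma_{ij}=\sum_{\alpha,\beta\in\{0,1\}}\gamma^{\alpha\beta}(t,t')\,s^\alpha(s')^\beta,$$
and expand $\Gamma_{ij}$ in the same way. Put
$$\pi_{\alpha\beta}=E\big[I(U_i,U_j\in J_0)(\eta q_i(U_i))^\alpha(\eta q_j(U_j))^\beta\big].$$
By (4.6), the requirement is
$$\begin{aligned}\pi_{00}\gamma^{00}&=-\Gamma^{00},\\ \pi_{00}\gamma^{10}+\pi_{10}\gamma^{00}&=-2\Gamma^{10},\\ \pi_{00}\gamma^{01}+\pi_{01}\gamma^{00}&=-2\Gamma^{01},\\ \pi_{00}\gamma^{11}+\pi_{10}\gamma^{01}+\pi_{01}\gamma^{10}+\pi_{11}\gamma^{00}&=-4\Gamma^{11}.\end{aligned}$$
We have $\pi_{00}\ge1-4\eta\ge1/2$ and $|\pi_{\alpha\beta}|\le1$. So this triangular system has a unique solution, which we take as the definition of $\gamma_{ij}$. Put $\gamma_{ii}=0$.

The kernel $\gamma$ is symmetric by uniqueness. It is centered in the first variable, since $\gamma^{00},\gamma^{01}$ are linear combinations of $\Gamma^{00},\Gamma^{01}$, which integrate to zero in $t$. Hence it is admissible. Moreover,
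$$|\gamma_{ij}((t,s),(t',s'))|\le M\sum_{\sigma,\sigma'=\pm1}|\Gamma_{ij}((t,\sigma),(t',\sigma'))|,$$
so $\|\gamma^r\|_*\le M\eta$ by (4.3).

Choose $\eta$ so that this bound is at most $c_0/36$. The four kernels are determined by the law of the errors, and Lemma 2.4 applies to them simultaneously. This proves (1).

*Step 5. Marginals.* The variables $U_k$, $A_k^r$ and $V_k$ are independent and have fixed laws. So the law of $Z_k^r$ is determined by $r$ and $Q_k$, which proves (2).

Let $\ell=l$ when $L_k^r=(l,z)$, and $\ell=0$ when $L_k^r=o$. For $l\ge1$ we have $P(\ell=l)\le2^{-l-1}+\eta2^{-l}$, so $P(\ell=l)\le2^{-l}$ for all $l\ge0$. By (4.2), $|Z_k^r|\le8b_{k\ell}/\eta$. Applying (4.1) to the smallest $l$ with $b_{kl}>t$, if there is one, we get
$$P(|Z_k^r|>8t/\eta)\le\sum_{l:\,b_{kl}>t}2^{-l}\le\frac2\eta P(|\varepsilon_k|>t).$$
Thus (3) holds with $C=8/\eta$. $\square$

*Proof of Theorem 3.2.* Large errors will occur in pairs of opposite sign, and most of them will reveal one common random residue. With only three summands, one error of each pair must be carried by a single summand. These summands then reveal the residue too often to be pairwise independent.

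Put $p=1/(12C^2)$, and fix integers $m\ge24C$ and $n>288C/p$. We construct $2n$ errors. Independent variables with the same law can be appended to make the sequence infinite.

Let $c=1/\binom{2n}2$, and let $F$ be the logistic distribution function, so that $F'=F(1-F)$. Let $(F(\Lambda_1),\dots,F(\Lambda_{2n}))$ have the Farlie–Gumbel–Morgenstern density $1-c\sum_{i<j}(1-2u_i)(1-2u_j)$ on the unit cube. For $i\ne j$,
$$P(\Lambda_i<s,\Lambda_j<t)=F(s)F(t)-cF'(s)F'(t).$$
Let $\zeta$ be independent of $\{\Lambda_k\}$ and uniform on $\{0,\dots,m-1\}$. Choose $\delta>0$ with $\delta^2e^{4\delta}\le c$, and put
$$N_k=m\lfloor\Lambda_k/\delta\rfloor+\zeta.$$

These variables are pairwise NQD. Indeed, for integers $x,y$ we can write $\{N_i\le x\}=\{\Lambda_i<s_\zeta\}$ and $\{N_j\le y\}=\{\Lambda_j<t_\zeta\}$, where $|s_\zeta-s_0|\le\delta$ and $|t_\zeta-t_0|\le\delta$. Since $|(\log F')'|\le1$, the indicators of these events have covariance
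$$\operatorname{Cov}(F(s_\zeta),F(t_\zeta))-cE[F'(s_\zeta)F'(t_\zeta)]\le(\delta^2e^{2\delta}-ce^{-2\delta})F'(s_0)F'(t_0)\le0.$$

Choose an integer $b$ with $P(|N_1|>b)\le1/8$. Put $N_k^*=\max\{-b,\min\{N_k,b\}\}$ and $\lambda=EN_1^*$. Let $K\ge2b+1$ be a multiple of $m$.

Let $\chi_1,\chi_3,\dots,\chi_{2n-1}$ be independent of each other and of the preceding variables. Each takes the values $1$ and $-1$ with probability $p/2$ apiece, and is $0$ otherwise. Put $\chi_{2k}=-\chi_{2k-1}$, and define
$$\varepsilon_k=5C\big(K\chi_k+|\chi_k|(N_k^*-\lambda)\big).$$
The errors are bounded and identically distributed with mean zero. Each is a nondecreasing function of $\chi_k$ and of $N_k$, and $\{\chi_k\}$ and $\{N_k\}$ are independent pairwise NQD families. Applying Lemma 2.1(1) first given $\{\chi_k\}$, and then to $\{\chi_k\}$, shows that the errors are pairwise NQD. Also, $|\varepsilon_k|\ge5C$ if $\chi_k\ne0$, and $\varepsilon_k=0$ otherwise. So $P(|\varepsilon_k|>1)=p$.

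Suppose that $\varepsilon_k=Z_k^1+Z_k^2+Z_k^3$, where each sequence is pairwise independent and $P(|Z_k^r|>C)\le Cp$. Call a summand *large* if its absolute value exceeds $C$. For $0\le a<m$, define the disjoint sets
$$\mathcal D_a=\Big\{z:\ |z|>C,\ \operatorname{dist}\Big(\frac z{5C}+\lambda,\ a+m\mathbb Z\Big)<\frac12\Big\},$$
and the counts $H_a^r=\sum_{k\le2n}I(Z_k^r\in\mathcal D_a)$.

Fix $k\le n$. With probability at least $3p/4-3C^2p^2=p/2$, the following all hold:

- $\chi_{2k}\ne0$;
- $|N_{2k-1}|\le b$ and $|N_{2k}|\le b$;
- for no $r$ are $Z_{2k-1}^r$ and $Z_{2k}^r$ both large.

On this event, each of $\varepsilon_{2k-1}$ and $\varepsilon_{2k}$ has a large summand, and they use disjoint subsets of $\{1,2,3\}$. So one of the two errors has exactly one large summand. That summand is within $2C$ of the error and therefore lies in $\mathcal D_\zeta$. Consequently
$$\sum_{r=1}^3EH_\zeta^r\ge np/2. \tag{4.7}$$

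On the other hand, $\sum_aEH_a^r\le2nCp$, and pairwise independence gives $\operatorname{Var}H_a^r\le EH_a^r$. Since $\zeta$ is uniform,
$$\begin{aligned}EH_\zeta^r&\le\frac1m\sum_aEH_a^r+E\max_a|H_a^r-EH_a^r|\\&\le\frac{2nCp}m+\Big(\sum_a\operatorname{Var}H_a^r\Big)^{1/2}\le\frac{np}{12}+\sqrt{2nCp}.\end{aligned}$$
With (4.7) this gives $np/4\le3\sqrt{2nCp}$, that is, $np\le288C$. This contradicts the choice of $n$. $\square$

*Proof of Corollary 3.1.* Only the "if" part needs proof. The zero sequence is pairwise independent and belongs to the class, so the bias $\sum_k\omega_{nk}g(x_{nk})-g$ tends to zero in $\|\cdot\|_n$.

Let $\{\varepsilon_k\}$ be a pairwise NQD sequence in the class. Decompose it by Theorem 3.1 and put $\bar Z_k^r=Z_k^r-EZ_k^r$. Since $E\varepsilon_k=0$, we have $\varepsilon_k=\sum_r\bar Z_k^r$.

Each sequence $\{\bar Z_k^r\}_k$ belongs to the class. For $(E_1)$, integrating (3.1) gives $E|Z_k^r|^p\le C^{p+1}E|\varepsilon_k|^p$. For $(E_2)$, choose $t_0>0$ with $P(|X|>t_0)>0$. The means $EZ_k^r$ are bounded, so (3.1) gives the required inequality for $t\ge t_0$ with a larger $b$. For $t<t_0$ it is trivial once $bP(|X|>t_0)\ge1$. For $(E_3)$, use also Theorem 3.1(2).

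By the hypothesis and the convergence of the bias, each term on the right of
$$\Big\|\sum_{k=1}^n\omega_{nk}\varepsilon_k\Big\|_n\le\sum_{r=1}^4\Big\|\sum_{k=1}^n\omega_{nk}\bar Z_k^r\Big\|_n$$
tends to zero in the chosen mode. Each of the four modes is preserved under finite sums. $\square$

*Proof of Theorem 3.3.* Keep the notation above. Fix $k,r$, and write $Z=Z_k^r$ and $\varepsilon=\varepsilon_k$. Let $Z',\varepsilon'$ be independent copies. We first show that $Z-EZ$ is dominated in convex order by $2C^2(\varepsilon-\varepsilon')$.

Both variables have mean zero, so it suffices to consider convex $\varphi\ge0$ with $\varphi(0)=0$. Put $\varphi_e(t)=(\varphi(t)+\varphi(-t))/2$. Then
$$\begin{aligned}E\varphi(Z-EZ)&\le E\varphi(Z-Z')\le E\varphi_e(2Z)\le CE\varphi_e(2C\varepsilon)\\&\le E\varphi_e(2C^2\varepsilon)\le E\varphi_e(2C^2(\varepsilon-\varepsilon'))=E\varphi(2C^2(\varepsilon-\varepsilon')).\end{aligned}$$
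The third inequality follows from (3.1). The others follow from convexity and Jensen's inequality.

Strassen's theorem [16] states that if $X$ is dominated by $Y$ in convex order, then they have a coupling with $E(Y\mid X)=X$. So there is a Markov transition that produces from $\bar Z_k^r$ a pair $(\xi_k^r,\xi_k^{r+4})$, each component distributed as $\varepsilon_k$, with
$$2C^2E(\xi_k^r-\xi_k^{r+4}\mid\bar Z_k^r)=\bar Z_k^r.$$
Apply these transitions independently for all $k,r$. Each of the eight sequences $\{\xi_k^j\}_k$ is pairwise independent. Let $\xi^j=(\xi_1^j,\dots,\xi_n^j)$. Jensen's inequality, conditionally on all the $\bar Z_k^r$, and the evenness of $\Phi$ give
$$E\Phi(\varepsilon_1,\dots,\varepsilon_n)\le E\Phi\Big(2C^2\sum_{r=1}^4(\xi^r-\xi^{r+4})\Big)\le\frac18\sum_{j=1}^8E\Phi(16C^2\xi^j).$$
Let $\{\varepsilon_k^*\}$ be one of the eight sequences, chosen uniformly and independently. All eight have the same two-dimensional distributions, so this mixture is pairwise independent with the required marginals. $\square$

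*Proof of Corollary 3.2.* Put $R=(E\|g_n^*-g\|_n^p)^{1/p}$. The two smoothers have the same bias, and its seminorm is at most $R$ by Jensen's inequality. Hence $(E\|\sum_k\omega_{nk}\varepsilon_k^*\|_n^p)^{1/p}\le2R$. Theorem 3.3 with $\Phi(e)=\|\sum_k\omega_{nk}e_k\|_n^p$ gives $(E\|\sum_k\omega_{nk}\varepsilon_k\|_n^p)^{1/p}\le32C^2R$. Adding the bias gives the result. $\square$
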